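# Performative Prediction in a World That Remembers and Anticipates

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who adapt to a deployed classifier carry their earlier adaptations with them, and they plan for the classifiers still to come. Brown, Hod, and Kalemaj (AISTATS 2022) proved that repeated risk minimization converges when the population follows a contractive transition map. Sunk costs destroy contraction, and foresight leaves no transition map at all. We prove that retraining needs neither. Consider a population of optimizing individuals, each with their own convex adjustment cost, depreciation rate, discount factor, and information lag. Retraining settles whenever their average *long-run* sensitivity is below the threshold of the *stateless* theory, and this threshold is sharp. We give a rate that involves no mixing time and is optimal in the number of rounds. When individuals are as patient as the institution, retraining is also nearly optimal among all deployment schedules. When they are myopic, this fails at every positive sensitivity.

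## 1 INTRODUCTION

A lender that scores applicants changes the applicants it will see next. The usual response is to refit the model on fresh data and deploy it again. Perdomo et al. (2020) call this *repeated risk minimization* (RRM). They show that it converges if the loss is $\beta$-smooth and $\gamma$-strongly convex, the population responds to a classifier $\theta$ through an $\varepsilon$-Lipschitz map $\mathcal D(\theta)$, and $\varepsilon<\gamma/\beta$.

Brown, Hod, and Kalemaj (2022) observe that populations have a history. They replace $\mathcal D$ by a transition map $d_t=\mathtt{Tr}(d_{t-1};\theta_t)$ that is $\varepsilon$-Lipschitz in both arguments, and prove convergence when $\varepsilon(1+\beta/\gamma)<1$. Since $\beta\ge\gamma$, the population must forget more than half of its past in every round.

Their motivating example, a loan applicant, need not behave this way. An applicant who has paid to restructure a debt will not pay again because the classifier moved slightly, so the past is never forgotten. An applicant who is building a credit record cares about next year's classifier, so today's data depend on models that have not yet been trained. No transition map describes the second applicant. This is an instance of the critique of Lucas (1976).

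We ask whether retraining still works for such people, and how much sensitivity it can tolerate.

### 1.1 Our Framework

We derive the state from individual decisions. An individual's features evolve as $x_t=\lambda x_{t-1}+a_t$, where $a_t$ is an action and $\lambda\in[0,1]$ measures persistence. The individual maximizes

$$\sum_{t\ge1}\delta^{t-1}\big[u(x_t;\theta_t)-c(a_t)\big]. \tag{1}$$

The utility $u$ is $\mu$-strongly concave in $x$, and its gradient is $L$-Lipschitz in $\theta$. The cost $c$ is $\nu$-strongly convex. Either $\mu$ or $\nu$ may be zero, and $c$ need not be differentiable. An individual may also run several rounds behind. All of these ingredients vary across the population and are unknown to the institution.

The *long-run sensitivity* of individual $i$ is

$$\varepsilon_i=\frac{L}{\mu+\nu(1-\lambda)(1-\delta\lambda)}. \tag{2}$$

When the steady state under a fixed classifier is unique, $\varepsilon_i$ bounds its Lipschitz constant in $\theta$ (Lemma 4). The bound is attained by scalar quadratic models. Write $\varepsilon=\mathbb E_i\,\varepsilon_i$.

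**Example 1 (Lagged Responses).** Let $\mathcal D$ be any $\varepsilon$-Lipschitz distribution map. Take $c=0$ and $u=-\frac12\|x-\varepsilon\theta\|^2$, and let an individual at $x$ generate data from $\mathcal D(x/\varepsilon)$. Without lags this is the stateless model. Uniform and geometric lags give the models *$k$ Groups Respond Slowly* and *Geometric Decay Response* of Brown et al., started in the range of $\mathcal D$.

**Example 2 (Sunk Costs).** Take $\lambda=1$, $u=\langle\theta,x\rangle-\|x-x_0\|^2/(2\varepsilon)$, and $c(a)=h\|a\|$. For $h=0$ this gives the standard strategic response $x_0+\varepsilon\theta$. For $h>0$ and a fixed $\theta$, an individual within distance $(1-\delta)h\varepsilon$ of that point never moves. These dynamics are not contractive in any metric.

**Example 3 (Investing in Skills).** Take $\lambda<1$, $u=\langle\theta,x\rangle$, and $c(a)=\frac\nu2\|a\|^2$. When no constraint binds, $a_t=\nu^{-1}\sum_{j\ge0}(\delta\lambda)^j\theta_{t+j}$. If $\delta\lambda>0$, the present distribution depends on every future classifier.

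### 1.2 Our Results

Our main result is that memory and foresight of this kind leave the stateless threshold unchanged.

**Theorem 1** (Informal, see Theorem 4). *If $\varepsilon<\gamma/\beta$, then the total squared movement of the population is bounded along every trajectory of RRM. If each individual's features depreciate or their cost is differentiable at zero, then every trajectory converges to the same stable pair.*

The institution does not have to wait, damp its updates, or know anything about the population. The speed at which movement stops is also uniform over very different kinds of memory.

**Theorem 2** (Informal, see Theorem 7). *If lags are bounded, the average movement in rounds $t$ through $2t$ is $O(1/t)$, with no dependence on a mixing time. This rate is optimal. For smooth costs, and for sunk costs as in Example 2, RRM converges to a stable pair at a linear rate.*

Brown et al. compare retraining with the best fixed classifier, and ask when the full machinery of reinforcement learning is unnecessary. We compare it with every schedule, including those chosen with complete knowledge of the population.

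**Theorem 3** (Informal, see Theorem 6 and Example 5). *If the individuals and the institution share a discount factor $\delta$, no schedule improves on RRM by more than $O(\varepsilon^2+\sqrt{1-\delta})$. Against myopic individuals, a schedule can gain a constant however small $\varepsilon$ is.*

The usual proof compares two trajectories and shows that they approach each other. That comparison is unavailable here. In Example 5, two bounded classifier sequences drive an individual a constant distance apart at arbitrarily small $\varepsilon$. We instead compare a trajectory with its own time shift. The central estimate, Lemma 3, says that

$$\Big(\sum_{s>t}\|x_s-x_{s-1}\|^2\Big)^{1/2}\le\varepsilon_i\Big(\sum_{s>t}\|\theta_s-\theta_{s-1}\|^2\Big)^{1/2}+O\big(\|x_t-x_{t-1}\|^{1/2}\big)$$

for every convex cost, every $\lambda$, and every $\delta$. The coefficient is exactly the steady-state quantity (2).

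### 1.3 Related Work

The closest work is that of Brown et al. (2022). Later stateful analyses rely on geometric forgetting, through ergodic Markov chains (Li and Wai, 2022), decaying mixtures (Ray et al., 2022), or contracting individual dynamics (He et al., 2025). He et al. also treat a non-contracting model with a unique steady state. Conger et al. (2023) study populations that follow gradient flows. Farina and Perdomo (2026) obtain stability *on average over time* under arbitrary dependence on past classifiers. Their result needs no sensitivity bound, and it does not assert that the classifier or the population settles.

Harris et al. (2021) and Haghtalab et al. (2022) design policies for an institution that faces non-myopic agents. Zhu et al. (2025) show that level-$k$ reasoning preserves the threshold $\gamma/\beta$ when features do not persist. We know of no earlier convergence theorem for RRM that allows both persistence and foresight.

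Objective (1) is the adjustment-cost model of investment theory. Scheinkman (1978) proved stability at any discount rate for a single optimizer with this separable structure. Without such structure, even concave discounted problems can be chaotic (Boldrin and Montrucchio, 1986). Convergence results for equilibria use a planner or a potential (Lucas and Prescott, 1971; Hofbauer and Sorger, 1999), or monotonicity between pairs of trajectories (Carlson and Haurie, 1996; Cohen and Zitridis, 2026). Our feedback need not have a potential, and our individuals discount at different rates.

Pairing increments of forces with increments of states is the idea behind $\delta$-passivity in population games (Fox and Shamma, 2013). It is also standard for rate-independent systems (Mielke and Roubíček, 2015). Our use of convexity is in the spirit of Zames and Falb (1968), and we close the loop with a small-gain argument (Zames, 1966). What we add is a single inequality that covers all discount factors and depreciation rates, with the exact constant (2) and a boundary term that yields a uniform rate.

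## 2 FRAMEWORK AND MAIN RESULTS

Norms are Euclidean. The classifier set $\Theta$ is a compact convex subset of a Euclidean space. Distributions on the instance space $\mathcal Z$ have finite first moments, and $\mathcal W_1$ is the Wasserstein-1 distance.

Throughout, the loss $\ell(z;\theta)$ is $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in each of $z$ and $\theta$. Risks are assumed finite, and we write

$$\mathrm{Risk}(d;\theta)=\mathbb E_{z\sim d}\,\ell(z;\theta),\qquad G(d)=\arg\min_{\theta\in\Theta}\mathrm{Risk}(d;\theta).$$

**Definition 1 (Individual).** An individual consists of:

- a compact convex set $X\subset\mathbb R^n$ and a starting point $x_0\in X$;
- a map $Q$ from $X$ to distributions on $\mathcal Z$, with $\mathcal W_1(Q(x),Q(x'))\le\|x-x'\|$;
- a continuous utility $u(x;\theta)$, continuously differentiable and $\mu$-strongly concave in $x$, whose $x$-gradient $\nabla u$ is $L$-Lipschitz in $\theta$;
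- a $\nu$-strongly convex cost $c:\mathbb R^n\to\mathbb R$;
- a persistence $\lambda\in[0,1]$, a discount factor $\delta\in[0,1)$, and an integer lag $\tau\ge0$.

Here $\mu,\nu\ge0$, and we require $\kappa:=\mu+\nu(1-\lambda)(1-\delta\lambda)>0$. Thus $\varepsilon_i=L/\kappa$.

The individual's *plan* against a sequence $(\theta_t)_{t\ge1}$ is the sequence $(x_t)_{t\ge1}$ in $X$ that maximizes (1), where $a_t=x_t-\lambda x_{t-1}$. A *myopic* individual ($\delta=0$) maximizes each round's term in turn. We set $x_t=x_0$ for $t\le0$. Plans exist and are unique by Lemma 2.

The map $Q$ gives the data that the individual generates. It allows both features and labels to respond.

**Definition 2 (Population).** A population is a probability distribution over individuals $i$, whose data depend measurably on $i$. We require $\sup_i\delta_i<1$, and a constant $R>0$ such that every individual satisfies

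$$\operatorname{diam}X\le R,\qquad \max_{x,\theta}\|\nabla u(x;\theta)\|+(1-\delta\lambda)\sup_{x\in X}\operatorname{dist}\big(0,\partial c((1-\lambda)x)\big)\le\kappa R. \tag{3}$$

A classifier sequence induces the distributions $d_t=\mathbb E_i\,Q_i(x^i_{t-\tau_i})$. We put

$$\varepsilon=\mathbb E_i\,\varepsilon_i,\qquad \rho=\varepsilon\beta/\gamma .$$

None of our convergence bounds depends on $\sup_i\delta_i$. Condition (3) involves the cost only at actions that maintain a steady state. If $\lambda=1$ and doing nothing is the cheapest action, then neither $\varepsilon$ nor $R$ depends on $c$ or $\delta$.

### 2.1 Repeated Risk Minimization and Stable Pairs

**Definition 3 (Trajectory of RRM).** A trajectory is a classifier sequence whose induced distributions satisfy $\theta_t=G(d_{t-1})$ for all $t\ge1$.

For a myopic population, this is the usual forward iteration. In general the institution still uses only past data, while individuals correctly anticipate its classifiers and take them as given. Several sets of expectations might be self-consistent, so our guarantees cover every trajectory.

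**Definition 4 (Stable Pair).** An individual is *at rest* at $x$ under $\theta$ if their plan from $x$ against the constant sequence $\theta$ is constant. A *fixed point distribution* for $\theta$ has the form $\mathbb E_i\,Q_i(x^i)$, with almost every $x^i$ at rest under $\theta$. A pair $(d,\theta)$ is *stable* if $d$ is a fixed point distribution for $\theta$ and $\theta=G(d)$.

Call an individual *sticky* if $\lambda=1$ and $c$ is not differentiable at $0$. As Example 2 shows, such an individual can have a continuum of rest points.

**Theorem 4.** *Suppose $\rho<1$.*

*(a) A trajectory of RRM exists.*

*(b) Every trajectory satisfies*
$$\frac{\gamma^2}{\beta^2}\sum_{t\ge1}\|\theta_{t+1}-\theta_t\|^2\;\le\;\sum_{t\ge1}\mathcal W_1(d_t,d_{t-1})^2\;\le\;\frac{4R^2}{(1-\rho)^2}.$$

*(c) Along any subsequence on which $\theta_t\to\theta$, we have $G(d_t)\to\theta$, and the distance from $d_t$ to the set of fixed point distributions for $\theta$ tends to zero.*

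*(d) If no individual is sticky, there is exactly one stable pair, and every trajectory converges to it.*

Part (b) also bounds regret. If the risk minimizers are interior to $\Theta$, smoothness gives

$$\sum_{t\ge1}\Big[\mathrm{Risk}(d_t;\theta_t)-\min_\theta\mathrm{Risk}(d_t;\theta)\Big]\le\frac{2\beta^3R^2}{\gamma^2(1-\rho)^2}.$$

**Sharpness.** The threshold cannot be raised, for the same reason as in Perdomo et al. Take $X=\Theta=[-1,1]$, $z=x$, $\ell=\frac12(z-\theta)^2$, $c=0$, $u=-\theta x-\frac12x^2$, and $x_0=1$. Then $\rho=1$ and $\theta_{t+1}=-\theta_t$.

The theorem also explains the stricter condition of Brown et al. Their divergent example is $x_t=1+\varepsilon_0x_{t-1}+\varepsilon_0\theta_t$. Apart from its unbounded domain, it is a myopic individual with $\lambda=\varepsilon_0$, $u=\theta x$, and $c(a)=(a-1)^2/(2\varepsilon_0)$. Formula (2) gives $\varepsilon=\varepsilon_0/(1-\varepsilon_0)$, and $\rho<1$ becomes precisely $\varepsilon_0(1+\beta/\gamma)<1$.

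Small long-run sensitivity is not enough without structure, even when individuals solve concave problems. It matters that the cost depends only on the action.

**Example 4 (RRM may not converge).** Fix any $\varepsilon\in(0,1)$. Let $X=\Theta$ be the unit disc, $z=x$, and $\ell=\frac12\|z-\theta\|^2$, so that $\theta_t=x_{t-1}$. Let $J$ be rotation by a right angle. Consider a myopic individual with $\lambda=1$ and $u=\varepsilon\langle J\theta,x\rangle-\frac12\|x\|^2$. Give them the position-dependent cost $\frac h2\langle a,x_{t-1}\rangle^2$, where $h/(1+h)=\sqrt{1-\varepsilon^2}$.

The unique rest point under $\theta$ is $\varepsilon J\theta$, which is $\varepsilon$-Lipschitz. Yet if $\|x_{t-1}\|=1$, maximizing in the orthonormal basis $x_{t-1},Jx_{t-1}$ gives

$$x_t=\sqrt{1-\varepsilon^2}\,x_{t-1}+\varepsilon Jx_{t-1}.$$

So RRM circles forever. $\square$

For myopic populations, the institution can work from samples. Let *empirical RRM* choose $\theta_t$ to minimize the empirical risk on $n_t$ fresh samples from $d_{t-1}$.

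**Theorem 5.** *Suppose $\rho<1$, all individuals are myopic, $\|\nabla_\theta\ell\|\le L_\theta$, and $\sum_t1/n_t<\infty$. Then, almost surely, empirical RRM satisfies $\sum_t\mathcal W_1(d_t,d_{t-1})^2<\infty$ and conclusions (c) and (d) of Theorem 4.*

The sample sizes do not depend on the dimension.

### 2.2 Optimality

An institution that knows the population might profit from varying its classifier. For a sequence $\boldsymbol\theta$ with induced distributions $d_t$, define

$$\mathrm{Loss}_\delta(\boldsymbol\theta)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathrm{Risk}(d_t;\theta_t).$$

Each sequence is evaluated on the distributions that it would itself induce.

**Theorem 6.** *Suppose $\rho<1$, all individuals have the same discount factor $\delta\in(0,1)$, and $\ell$ is $L_z$-Lipschitz in $z$ and $L_\theta$-Lipschitz in $\theta$. Then the trajectory $\boldsymbol\theta$ of RRM is unique, and*

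$$\mathrm{Loss}_\delta(\boldsymbol\theta)-\inf_{\boldsymbol\theta'}\mathrm{Loss}_\delta(\boldsymbol\theta')\le\frac{L_z^2\varepsilon^2}{2\gamma}+\frac{2\beta R\,(L_\theta+L_z\varepsilon)}{\gamma(1-\rho)}\sqrt{1-\delta}.$$

The first term is attained even without state, by $\ell=\frac\gamma2\theta^2-L_zz$ and $z=\varepsilon\theta$. The theorem allows sticky individuals. It fails if the individuals are myopic and the institution is patient.

**Example 5 (Ratcheting a myopic population).** Fix $\varepsilon\in(0,1)$. Take $\Theta=[-1,1]$, $X=[-2,2]\times[0,1]$, $z=x$, $x_0=0$, $\lambda=1$, and $\delta=0$. Writing coordinates as superscripts, set

$$u=\varepsilon\theta x^{(1)}-\tfrac12\|x\|^2,\qquad c(a)=\max\{0,\ \varepsilon|a^{(1)}|-a^{(2)}\},\qquad \ell=\tfrac12\theta^2-z^{(2)}.$$

The sensitivity (2) equals $\varepsilon$. The cost is the support function of the triangle $P$ with vertices $(0,0)$ and $(\pm\varepsilon,-1)$. By Moreau's decomposition, $x_t$ is the projection of $x_{t-1}$ onto $T_{\theta_t}$, where $T_\theta=(\varepsilon\theta,0)-P$.

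RRM plays $\theta=0$ and has risk $0$. A fixed classifier $\theta$ moves the individual once, by at most $\varepsilon|\theta|$, so its risk is at least $-\varepsilon^2/2$.

The triangles $T_1$ and $T_{-1}$ meet only at $(0,1)$. Alternating projections onto two intersecting compact convex sets converge to a common point (Cheney and Goldstein, 1959). Alternating $\theta=\pm1$ therefore drives $x_t$ to $(0,1)$ and the risk to $-1/2$, for every $\varepsilon$. $\square$

## 3 $k$ GROUPS RESPOND SLOWLY AND PLAN AHEAD

Suppose the lags lie in $\{0,\dots,k-1\}$. The $k$ groups may have any sizes, and their members may differ in every other respect.

For $K\ge1$, call an individual *$K$-regular* if one of the following holds:

1. $\nabla c$ is $K\kappa$-Lipschitz.
2. $\lambda=1$, and $c$ is the sum of a convex positively homogeneous function, such as a norm, and a convex function with $K\kappa$-Lipschitz gradient.

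**Theorem 7.** *Suppose $\rho<1$ and all lags are less than $k$. Every trajectory of RRM has the following properties.*

*(a) For all $t\ge1$,*
$$\sum_{s>t}\mathcal W_1(d_s,d_{s-1})^2\le\frac{32\,kR^2}{(1-\rho)^4\,t}.$$

*(b) If all individuals are $K$-regular, then $(d_t,\theta_t)$ converges to a stable pair, and its distance from that pair is*
$$O\Big(\exp\Big(-\frac{(1-\rho)^2\,t}{48K(k+1)}\Big)\Big).$$

By (a), the average movement over rounds $t+1,\dots,2t$ is $O(1/t)$, however slowly the individuals adjust.

No algorithm has a better uniform rate. Take $X=[0,1]$, $z=x$, $x_0=1$, $\lambda=1$, $\delta=0$, $u=-\frac12x^2$, and $c(a)=\frac h2a^2$. Here $R=1$ and $\rho=0$ for every $h$, and $x_s=(h/(h+1))^s$ whatever the institution does. For $h=t$, the sum in (a) is at least $e^{-2}/(2t+1)$.

## 4 DISCUSSION

When state arises from convex adjustment costs, one steady-state quantity suffices to guarantee that retraining settles. The institution does not need to know how quickly people forget or how far ahead they plan. Patience matters for a different question: whether the institution could gain substantially by abandoning retraining for a deliberate schedule.

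Our results have three limits. For sticky individuals outside Theorem 7(b), we prove that movement stops and that stability holds asymptotically, but not that the trajectory has a single limit. Individual dynamics are deterministic, so we do not cover random shocks or farsighted individuals who face sampling noise. Finally, the model excludes nonconcave utilities and nonconvex costs.

## 5 SOCIETAL IMPACT

Example 5 shows that a schedule of classifiers can move myopic people a long way even though no single classifier can. An audit that examines each deployed model separately may therefore understate an institution's influence. Our guarantees concern stability and the institution's loss, and do not imply that the outcome is fair or good for individuals.

## References

- Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *J. Economic Theory*.
- Brown, G., Hod, S., and Kalemaj, I. (2022). Performative prediction in a stateful world. *AISTATS*.
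- Carlson, D. and Haurie, A. (1996). A turnpike theory for infinite-horizon open-loop competitive processes. *SIAM J. Control Optim.*
- Cheney, W. and Goldstein, A. (1959). Proximity maps for convex sets. *Proc. AMS*.
- Cohen, A. and Zitridis, A. (2026). Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906.
- Conger, L., Hoffmann, F., Mazumdar, E., and Ratliff, L. (2023). Strategic distribution shift of interacting agents via coupled gradient flows. *NeurIPS*.
- Farina, G. and Perdomo, J. C. (2026). The stability of online algorithms in performative prediction. arXiv:2602.24207.
- Fox, M. and Shamma, J. (2013). Population games, stable games, and passivity. *Games*.
- Haghtalab, N., Lykouris, T., Nietert, S., and Wei, A. (2022). Learning in Stackelberg games with non-myopic agents. *EC*.
- Harris, K., Heidari, H., and Wu, Z. S. (2021). Stateful strategic regression. *NeurIPS*.
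- He, Z., Bolognani, S., Dörfler, F., and Muehlebach, M. (2025). Decision-dependent stochastic optimization: the role of distribution dynamics. arXiv:2503.07324.
- Li, Q. and Wai, H.-T. (2022). State dependent performative prediction with stochastic approximation. *AISTATS*.
- Lucas, R. (1976). Econometric policy evaluation: a critique. *Carnegie-Rochester Conference Series on Public Policy*.
- Lucas, R. and Prescott, E. (1971). Investment under uncertainty. *Econometrica*.
- Mielke, A. and Roubíček, T. (2015). *Rate-Independent Systems*. Springer.
- Perdomo, J. C., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.
- Ray, M., Ratliff, L., Drusvyatskiy, D., and Fazel, M. (2022). Decision-dependent risk minimization in geometrically decaying dynamic environments. *AAAI*.
- Scheinkman, J. (1978). Stability of separable Hamiltonians and investment theory. *Review of Economic Studies*.
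- Hofbauer, J. and Sorger, G. (1999). Perfect foresight and equilibrium selection in symmetric potential games. *J. Economic Theory*.
- Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automatic Control*.
- Zames, G. and Falb, P. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*.
- Zhu, H., Zrnic, T., and Mendler-Dünner, C. (2025). Look-ahead reasoning on learning platforms. arXiv:2511.14745.

## A PROOFS OF THEOREMS

We begin with four lemmas. Write $\Delta v_t=v_t-v_{t-1}$ for any sequence, $y_t=\Delta x_t$, and $\mathcal N_X(x)$ for the normal cone of $X$ at $x$. Sequence spaces carry the product topology. Plans and nearest-point selections are measurable in $i$ by the measurable maximum theorem.

**Lemma 1** (Perdomo et al., 2020; Lemma 2 in Brown et al., 2022). *For all distributions $d,d'$,*
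$$\|G(d)-G(d')\|\le\frac\beta\gamma\,\mathcal W_1(d,d').$$

**Lemma 2.** *An individual's plan exists, is unique, and depends continuously on $x_0$ and $(\theta_t)$. Its tail after time $t$ is the plan from $x_t$ against $(\theta_s)_{s>t}$. Moreover, there are bounded sequences $p_t\in\partial c(a_t)$ and $\xi_t\in\mathcal N_X(x_t)$ such that*

$$g_t:=\nabla u(x_t;\theta_t)-\xi_t=p_t-\delta\lambda p_{t+1}\qquad(t\ge1). \tag{4}$$

*Proof.* Let $\delta>0$. The objective is jointly continuous, and $X^{\mathbb N}$ is compact. The objective is also strictly concave, because $\mu>0$ or $\nu>0$, and plans determine actions through an injective affine map. This gives existence and uniqueness, and Berge's maximum theorem gives continuity. A better tail would give a better plan, which proves the claim about tails.

For each $T$, the vector $(x_1,\dots,x_T)$ is optimal when later features are held fixed. Since $c$ is finite and convex, the subdifferential sum and chain rules give $p_1,\dots,p_{T+1}$ and $\xi_1,\dots,\xi_T$ satisfying (4) for $t\le T$. The actions lie in a compact set, so these vectors are bounded uniformly in $t$ and $T$. A diagonal subsequence as $T\to\infty$ gives (4) for all $t$.

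For $\delta=0$, apply the same arguments one round at a time. $\square$

**Lemma 3 (Movement inequality).** *Consider the plan of individual $i$ against any classifier sequence. For $t\ge1$ and $r\in(0,1]$ with $r\ge\delta$, put*

$$N=\Big(\sum_{s>t}r^{s-t}\|y_s\|^2\Big)^{1/2},\qquad \Phi=\Big(\sum_{s>t}r^{s-t}\|\Delta\theta_s\|^2\Big)^{1/2}.$$

*If $\Phi<\infty$, then*
$$N\le\varepsilon_i\Phi+\sqrt{R\|y_t\|}.$$

*For a $K$-regular individual, the last term may be replaced by $\sqrt{3K}\,(\|y_t\|+\|y_{t+1}\|)$.*

*Proof.* By monotone convergence we may assume $r<1$. All series below then converge absolutely. We bound

$$I=\sum_{s>t}r^{s-t}\langle\Delta g_s,y_s\rangle$$

from above and below, using the two expressions for $g_s$ in (4).

**Step 1: the utility.** Strong concavity, the Lipschitz condition in $\theta$, and monotonicity of the normal cone give

$$\langle\Delta g_s,y_s\rangle\le-\mu\|y_s\|^2+L\|y_s\|\,\|\Delta\theta_s\|.$$

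Hence $I\le-\mu N^2+LN\Phi$. It therefore suffices to prove

$$I\ge(\kappa-\mu)N^2-H, \tag{5}$$

with $H=\kappa R\|y_t\|$ in general and $H=3K\kappa(\|y_t\|+\|y_{t+1}\|)^2$ in the regular case. Indeed, (5) gives $\kappa N^2\le LN\Phi+H$, and so $N\le(L/\kappa)\Phi+\sqrt{H/\kappa}$.

**Step 2: the cost.** Let $b_s=(1-\lambda)x_s$, the action that would maintain $x_s$. Then

$$a_s-b_{s-1}=y_s,\qquad a_s-b_s=\lambda y_s,\qquad b_s=\lambda b_{s-1}+(1-\lambda)a_s,$$

and $\Delta a_s=y_s-\lambda y_{s-1}$ for $s\ge2$. Define

$$B_s(b)=c(b)-c(a_s)-\langle p_s,b-a_s\rangle,\qquad V_s=B_s(b_s).$$

The function $B_s$ is $\nu$-strongly convex, vanishes at $a_s$, and satisfies $B_s(b)\ge\frac\nu2\|b-a_s\|^2$. In particular, $V_s\ge0$. Expanding the definitions gives, for $s\ge2$,

$$\langle\Delta p_s,y_s\rangle=B_s(b_{s-1})+B_{s-1}(a_s)-V_{s-1}.$$

Strong convexity gives $V_s\le\lambda B_s(b_{s-1})-\frac\nu2\lambda(1-\lambda)\|y_s\|^2$. We also have $(1-\lambda)B_s(b_{s-1})\ge\frac\nu2(1-\lambda)\|y_s\|^2$. Together these yield $B_s(b_{s-1})\ge V_s+\frac\nu2(1-\lambda^2)\|y_s\|^2$, so

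$$\langle\Delta p_s,y_s\rangle\ge V_s-V_{s-1}+\tfrac\nu2(1-\lambda^2)\|y_s\|^2+\tfrac\nu2\|\Delta a_s\|^2. \tag{6}$$

We will also use

$$\langle\Delta p_s,\Delta a_s\rangle\ge\nu\|\Delta a_s\|^2,\qquad \|\Delta a_s\|^2\ge(1-\lambda)\big(\|y_s\|^2-\lambda\|y_{s-1}\|^2\big). \tag{7}$$

The first inequality is strong monotonicity of $\partial c$. In the second, the two sides differ by $\lambda\|y_s-y_{s-1}\|^2$.

**Step 3: interpolating in the discount factor.** Inequality (6) suits a myopic individual, and the first inequality in (7) suits a perfectly patient one. We mix them with weight $\sigma=\delta/r\in[0,1]$. By (4),

$$\langle\Delta g_s,y_s\rangle=(1-\sigma)\langle\Delta p_s,y_s\rangle+\sigma\langle\Delta p_s,\Delta a_s\rangle+\sigma\lambda\langle\Delta p_s,y_{s-1}\rangle-r\sigma\lambda\langle\Delta p_{s+1},y_s\rangle.$$

Define the bounded sequence

$$S_s=(1-\sigma)V_s-\sigma\lambda\langle\Delta p_{s+1},y_s\rangle+\tfrac\nu2(1+\sigma)\lambda(1-\lambda)\|y_s\|^2.$$

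Substituting (6) and (7) gives

$$\begin{aligned}\langle\Delta g_s,y_s\rangle\ge{}& rS_s-S_{s-1}+(1-r)(1-\sigma)V_s\\&+\tfrac\nu2(1-\lambda)\big[(1-\sigma)(1+\lambda)+(1+\sigma)(1-r\lambda)\big]\|y_s\|^2.\end{aligned}$$

Because $r\sigma=\delta$, the bracket equals $2(1-\delta\lambda)+\lambda(1-\sigma)(1-r)$. Dropping nonnegative terms,

$$\langle\Delta g_s,y_s\rangle\ge rS_s-S_{s-1}+(\kappa-\mu)\|y_s\|^2.$$

Multiply by $r^{s-t}$ and sum over $s>t$. The terms in $S$ telescope, leaving

$$I\ge(\kappa-\mu)N^2-rS_t.$$

**Step 4: the boundary term.** Since $r(1-\sigma)\le1-\delta$ and $r(1+\sigma)\lambda\le2$,

$$rS_t\le(1-\delta)V_t-\delta\lambda\langle\Delta p_{t+1},y_t\rangle+\nu(1-\lambda)\|y_t\|^2. \tag{8}$$

Let $q_s$ be the element of least norm in $\partial c(b_s)$. Convexity at $b_t$ and strong monotonicity of $\partial c$ give, respectively,

$$V_t\le\lambda\langle p_t-q_t,y_t\rangle,\qquad \nu\|y_t\|^2\le\langle p_t-q_{t-1},y_t\rangle.$$

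Substitute these in (8). The coefficient of $p_t$ is $(1-\delta)\lambda+\delta\lambda+(1-\lambda)=1$, so the multipliers recombine into $g_t$:

$$rS_t\le\big\langle g_t-(1-\delta)\lambda q_t-(1-\lambda)q_{t-1},\,y_t\big\rangle.$$

We have $\langle\xi_t,y_t\rangle\ge0$, because $x_{t-1}\in X$. Also $(1-\delta)\lambda+(1-\lambda)=1-\delta\lambda$. Condition (3) now gives $rS_t\le\kappa R\|y_t\|$, which proves (5) in general.

**Step 5: regular individuals.** Suppose first that $\nabla c$ is $K\kappa$-Lipschitz. Then

$$V_t\le\tfrac12K\kappa\|y_t\|^2,\qquad \|\Delta p_{t+1}\|\le K\kappa(\|y_t\|+\|y_{t+1}\|),\qquad \nu\le K\kappa.$$

By (8), $rS_t\le3K\kappa(\|y_t\|+\|y_{t+1}\|)^2$, as required.

In the second regular case, $\lambda=1$. Thus $\kappa=\mu$, $a_s=y_s$, and $V_s=c(0)-c(y_s)+\langle p_s,y_s\rangle$. The positively homogeneous part of $c$ contributes zero to this expression, so $V_t\le\frac12K\kappa\|y_t\|^2$. Direct expansion gives

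$$\langle p_s-p_{s+1},y_s\rangle=V_s-V_{s+1}+B_{s+1}(a_s)\ge V_s-V_{s+1}.$$

With (6), this yields $\langle\Delta g_s,y_s\rangle\ge(1+\delta)V_s-V_{s-1}-\delta V_{s+1}$. Therefore

$$I\ge-rV_t+(1+\delta-r-\delta/r)\sum_{s>t}r^{s-t}V_s\ge-V_t,$$

since $1+\delta-r-\delta/r=(1-r)(1-\sigma)\ge0$. This proves (5). $\square$

**Lemma 4.** *(a) If $y_t\to0$, $\Delta\theta_t\to0$, and $(x_t,\theta_t)\to(x,\theta)$ along a subsequence, then $x$ is at rest under $\theta$. Every $\theta$ has a rest point.*

*(b) A point $x$ is at rest under $\theta$ if and only if*
$$\nabla u(x;\theta)\in(1-\delta\lambda)\,\partial c((1-\lambda)x)+\mathcal N_X(x).$$

*(c) If the individual is not sticky, the rest point is unique and $\varepsilon_i$-Lipschitz in $\theta$.*

*Proof.* (a) The tails of the plan and of the classifier sequence, started at the times of the subsequence, converge coordinatewise to the constants $x$ and $\theta$. By Lemma 2, the constant $x$ is the plan from $x$ against the constant $\theta$. For existence, apply Lemma 3 with $r=1$ to a constant classifier sequence. It gives $y_t\to0$, and $X$ is compact.

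(b) If the plan is constant, average (4) over $t\le T$ and let $T\to\infty$ along a subsequence. The sets $\partial c((1-\lambda)x)$ and $\mathcal N_X(x)$ are closed and convex, so the inclusion follows.

Conversely, suppose the inclusion holds with subgradient $p$. By concavity, a feasible deviation $x+e_t$ with $e_0=0$ gains at most

$$\sum_t\delta^{t-1}\big[\langle\nabla u,e_t\rangle-\langle p,e_t-\lambda e_{t-1}\rangle\big]=\sum_t\delta^{t-1}\langle\nabla u-(1-\delta\lambda)p,\,e_t\rangle\le0.$$

For $\delta=0$, use the first term in each round.

(c) Let $x,x'$ be at rest under $\theta,\theta'$, with subgradients $p,p'$ from (b). We have $\langle p-p',x-x'\rangle\ge\nu(1-\lambda)\|x-x'\|^2$. For $\lambda<1$ this is strong monotonicity. For $\lambda=1$ it holds because $p=p'=\nabla c(0)$. Subtracting the two inclusions and pairing with $x-x'$ gives

$$\kappa\|x-x'\|^2\le L\|\theta-\theta'\|\,\|x-x'\|.\qquad\square$$

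### A.1 Proof of Theorem 4

**(a)** Define $\Psi:\Theta^{\mathbb N}\to\Theta^{\mathbb N}$ by $\Psi(\boldsymbol\theta)_t=G(d_{t-1})$, where the distributions are induced by $\boldsymbol\theta$. Lemmas 1 and 2 and dominated convergence show that $\Psi$ is continuous. The set $\Theta^{\mathbb N}$ is compact and convex, so $\Psi$ has a fixed point by the Schauder–Tychonoff theorem.

**(b)** Put $w_t=\mathcal W_1(d_t,d_{t-1})$. Convexity of $\mathcal W_1$ under mixtures and Lemma 1 give

$$w_t\le\mathbb E_i\|y^i_{t-\tau_i}\|,\qquad \|\Delta\theta_{t+1}\|\le\tfrac\beta\gamma w_t. \tag{9}$$

The second inequality proves the first bound in (b).

Fix $r$ with $\sup_i\delta_i<r<1$. Let $|v|_r^2=\sum_{t\ge1}r^{t-1}\|v_t\|^2$, and set $\Delta\theta_1=0$. Lemma 3 at $t=1$, together with $\|y^i_1\|\le R$, gives

$$|y^i|_r\le\varepsilon_i|\Delta\theta|_r+2R. \tag{10}$$

Delaying a sequence does not increase $|\cdot|_r$. Hence (9) and Minkowski's inequality give $|w|_r\le\mathbb E_i|y^i|_r$ and $|\Delta\theta|_r\le\frac\beta\gamma|w|_r$. Averaging (10),

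$$\mathbb E_i|y^i|_r\le\rho\,\mathbb E_i|y^i|_r+2R.$$

The left side is finite because $r<1$. Rearranging and letting $r\uparrow1$ gives

$$|w|_1\le\mathbb E_i|y^i|_1\le\frac{2R}{1-\rho}. \tag{11}$$

**(c)** By (9) and (11), $\Delta\theta_t\to0$, and $y^i_t\to0$ for almost every $i$. Along the given subsequence, $G(d_t)=\theta_{t+1}\to\theta$.

By Lemma 4(a), every limit point of $x^i_{t-\tau_i}$ along the subsequence is at rest under $\theta$. Since $X_i$ is compact, the distance from $x^i_{t-\tau_i}$ to the set of rest points tends to zero. That set is closed by Lemma 2. Move each individual to a nearest rest point. This produces a fixed point distribution whose distance from $d_t$ tends to zero by dominated convergence.

**(d)** By Lemma 4, each $\theta$ has exactly one fixed point distribution $\mathcal D(\theta)$, and $\mathcal D$ is $\varepsilon$-Lipschitz. So $G\circ\mathcal D$ is a $\rho$-contraction, with a unique fixed point $\theta_{\mathrm S}$. By (c), every limit point $\theta$ of the trajectory satisfies $\theta=G(\mathcal D(\theta))$. Therefore $\theta_t\to\theta_{\mathrm S}$, and (c) gives $d_t\to\mathcal D(\theta_{\mathrm S})$. $\square$

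### A.2 Proof of Theorem 5

Let $e_t=\|\theta_t-G(d_{t-1})\|$, and let $\widetilde d_{t-1}$ be the empirical distribution. Adding the first-order conditions of the two minimizers and using strong convexity gives

$$\gamma e_t\le\big\|\nabla_\theta\mathrm{Risk}(\widetilde d_{t-1};\theta)-\nabla_\theta\mathrm{Risk}(d_{t-1};\theta)\big\|\quad\text{at }\theta=G(d_{t-1}).$$

Conditionally on the past, the vector on the right is an average of $n_t$ independent centered vectors, each with second moment at most $L_\theta^2$. Thus $\mathbb E\,e_t^2\le L_\theta^2/(\gamma^2n_t)$, and $\sum_te_t^2<\infty$ almost surely.

Fix such a realization. Myopic individuals follow their plans against the realized classifiers, so (10) still holds. The second inequality in (9) gains the term $e_t+e_{t+1}$. The same argument now gives

$$|w|_1\le\mathbb E_i|y^i|_1\le\frac{2R+2\varepsilon\big(\sum_te_t^2\big)^{1/2}}{1-\rho}<\infty.$$

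The proofs of (c) and (d) use only that $\Delta\theta_t\to0$, $y^i_t\to0$, and $\theta_{t+1}-G(d_t)\to0$. All three still hold. $\square$

### A.3 Proof of Theorem 6

Let $[v]^2=(1-\delta)\sum_{t\ge1}\delta^{t-1}\|v_t\|^2$. Take one individual's plans $x,x'$ against two sequences $\boldsymbol\theta,\boldsymbol\theta'$. Put $e_t=x_t-x'_t$, so $e_0=0$. By (4) and summation by parts,

$$\begin{aligned}(1-\delta)\sum_t\delta^{t-1}\langle g_t-g'_t,e_t\rangle&=(1-\delta)\sum_t\delta^{t-1}\langle p_t-p'_t,a_t-a'_t\rangle\\&\ge\nu[a-a']^2\ge\nu(1-\lambda\sqrt\delta)^2[e]^2.\end{aligned}$$

As in Step 1 of Lemma 3, the left side is at most $-\mu[e]^2+L[e]\,[\boldsymbol\theta-\boldsymbol\theta']$. Since $(1-\lambda\sqrt\delta)^2\ge(1-\lambda)(1-\delta\lambda)$, we obtain $[e]\le\varepsilon_i[\boldsymbol\theta-\boldsymbol\theta']$. Lags do not increase this norm, so averaging over individuals gives

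$$\big[\big(\mathcal W_1(d_t,d'_t)\big)_t\big]\le\varepsilon\,[\boldsymbol\theta-\boldsymbol\theta']. \tag{12}$$

By Lemma 1, $\Psi$ is a $\rho$-contraction in this norm. The trajectory is therefore unique.

Now let $\boldsymbol\theta$ be the trajectory and $\boldsymbol\theta'$ any sequence. Since $\theta_{t+1}$ minimizes the $\gamma$-strongly convex function $\mathrm{Risk}(d_t;\cdot)$,

$$\begin{aligned}\mathrm{Risk}(d'_t;\theta'_t)&\ge\mathrm{Risk}(d_t;\theta'_t)-L_z\mathcal W_1(d_t,d'_t)\\&\ge\mathrm{Risk}(d_t;\theta_t)-L_\theta\|\Delta\theta_{t+1}\|+\tfrac\gamma2\|\theta'_t-\theta_{t+1}\|^2-L_z\mathcal W_1(d_t,d'_t).\end{aligned}$$

Put $v=[(\theta'_t-\theta_{t+1})_t]$ and $h=[(\Delta\theta_{t+1})_t]$, so that $[\boldsymbol\theta-\boldsymbol\theta']\le v+h$. Take the discounted average and apply Cauchy–Schwarz and (12):

$$\begin{aligned}\mathrm{Loss}_\delta(\boldsymbol\theta)-\mathrm{Loss}_\delta(\boldsymbol\theta')&\le L_\theta h+L_z\varepsilon(v+h)-\tfrac\gamma2v^2\\&\le\frac{L_z^2\varepsilon^2}{2\gamma}+(L_\theta+L_z\varepsilon)h.\end{aligned}$$

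Finally, Theorem 4(b) gives $h\le\sqrt{1-\delta}\cdot\dfrac{2\beta R}{\gamma(1-\rho)}$. $\square$

### A.4 Proof of Theorem 7

For every integer $t$, define

$$A_t=\mathbb E_i\Big(\sum_{s>t}\|y^i_s\|^2\Big)^{1/2},\qquad m_t=\mathbb E_i\|y^i_t\|.$$

The sequence $A_t$ is nonincreasing and equals $A_0$ for $t\le0$. By (11), $A_0\le2R/(1-\rho)$. Jensen's inequality for the norm on $\mathbb R^2$ gives

$$m_t^2+A_t^2\le A_{t-1}^2. \tag{13}$$

Since all lags are at most $k-1$, (9) and Minkowski's inequality give, for $t\ge1$,

$$\Big(\sum_{s>t}w_s^2\Big)^{1/2}\le A_{t-k+1},\qquad \Big(\sum_{s>t}\|\Delta\theta_s\|^2\Big)^{1/2}\le\frac\beta\gamma A_{t-k}. \tag{14}$$

**(a)** Average Lemma 3, with $r=1$, over the population. By (14) and Jensen's inequality, $A_t\le\rho A_{t-k}+\sqrt{Rm_t}$. Write $a=A_{t-k}$ and $b=A_t$. Then (13) yields

$$b\le\rho a+\sqrt R\,(a^2-b^2)^{1/4}.$$

We claim that $a^2-b^2\ge\eta a^4$, where $\eta=(1-\rho)^4/(16R^2)$. If $b\ge\frac{1+\rho}2a$, this follows from the last display. Otherwise $a^2-b^2\ge\frac{1-\rho}2a^2$, and the claim follows because $\eta a^2\le(1-\rho)^2/4$.

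Consequently $b^{-2}\ge a^{-2}+\eta$ whenever $b>0$. Since $A_0^2\le1/\eta$, induction gives $A_{jk}^2\le1/(\eta(j+1))$ for all $j\ge0$. By (14),

$$\sum_{s>t}w_s^2\le A_{t-k+1}^2\le\frac1{\eta\max\{1,\lfloor(t+1)/k\rfloor\}}\le\frac{2k}{\eta t}.$$

This is the stated bound.

**(b)** The regular case of Lemma 3 gives $A_t\le\rho A_{t-k}+\sqrt{3K}\,(m_t+m_{t+1})$. Write $a=A_{t-k}$ and $b=A_{t+1}$. Applying (13) twice,

$$b\le\rho a+\sqrt{6K(a^2-b^2)}.$$

Either $b\le\frac{1+\rho}2a$, or $a^2-b^2\ge(1-\rho)^2a^2/(24K)$. Since $K\ge1$, both cases imply

$$A_{t+1}^2\le\Big(1-\frac{(1-\rho)^2}{24K}\Big)A_{t-k}^2.$$

Thus $A_t$ decays at the exponential rate in the statement.

By (13), $\sum_tm_t<\infty$, so $x^i_t$ converges to some $x^i_\infty$ for almost every $i$. By (14), the increments of $d_t$ and $\theta_t$ decay at the same exponential rate as $A_t$. Hence these sequences converge at that rate, to $d_\infty=\mathbb E_i\,Q_i(x^i_\infty)$ and to some $\theta_\infty$.

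Lemma 4(a) shows that almost every $x^i_\infty$ is at rest under $\theta_\infty$, and Lemma 1 gives $\theta_\infty=G(d_\infty)$. The limit is a stable pair. $\square$
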